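\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\xh}{\hat{x}}
\newcommand{\yb}{\bar{y}}

\begin{document}

\title{A Short Proof of Noniterative Sparse Recovery\\
Using Binary Measurement Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give a short proof of the theorem of Lotfi and Vidyasagar
that a sparse vector can be recovered exactly, by one majority vote per
component, using a binary matrix whose columns have small overlaps.
The proof is one application of the triangle inequality.
It treats indices inside and outside the support together, includes burst
noise, and retains all the original constants.
The same inequality, read in a truncated metric, gives a sharp error bound
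for vectors that are not sparse.
We also show that the original statements about nearly sparse vectors need
a correction, and we supply one.
\end{abstract}

\section{Introduction}

\subsection{Definition of the Recovery Problem}

The problem studied here is to determine a vector $x \in \R^n$ from
$y = Ax + \eta$, where $A \in \{0,1\}^{m \times n}$ is known and
$\eta \in \R^m$ is unknown noise.
Our notation follows \cite{LV18}.
Write $[n] = \{1,\ldots,n\}$, let $\supp(x)$ be the set of indices at which
$x$ is nonzero, and put $\|x\|_0 = |\supp(x)|$.
Call $x$ \textbf{$k$-sparse} if $\|x\|_0 \leq k$.
The \textbf{dominant part} $x_d$ of an arbitrary $x$ retains $k$ components
of largest magnitude and is zero elsewhere.
We put $\sigma_k(x) = \|x - x_d\|_1$.

Let $a_j$ be column $j$ of $A$, and let $\N(j) = \{ i : a_{ij} = 1 \}$.
Throughout, $A$ satisfies the \textbf{main assumption} of \cite{LV18}:
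for some positive integers $q$ and $r$,
\[
|\N(j)| = q \mbox{ for all } j , \qquad
\langle a_j , a_t \rangle \leq r-1 \mbox{ for all } t \neq j .
\]
The \textbf{reduced measurement vector} $\yb_j \in \R^q$ is the restriction
of $y$ to $\N(j)$.
We say that $\eta$ is \textbf{burst noise of order $M$}, where $M \geq 0$
is an integer, if it has at most $M$ nonzero components in each set $\N(j)$.
This holds in particular if $\|\eta\|_0 \leq M$.
The magnitudes of these components are unrestricted.

\subsection{Overview and Contributions}

The main result of Lotfi and Vidyasagar \cite[Theorems 5 and 6]{LV18} is
that, if $x$ is $k$-sparse, $\eta = 0$ and $q > 2k(r-1)$, then a majority
vote among the components of $\yb_j$ returns $x_j$.
Their Theorem 7 allows burst noise when $q > 2[k(r-1)+M]$.

We obtain all three theorems by bounding the \textit{total distance} from
the components of $\yb_j$ to $x_j$.
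The triangle inequality does this in any translation-invariant metric on
$\R$.
In the discrete metric the total distance is the number of wrong votes, and
the three theorems follow at once.
In a truncated metric the same bound controls the median vote for an
arbitrary $x$.
The complete proof of the main result is in Section \ref{ssec:main}, and
no result from the literature is used in any of our proofs.

\section{Literature Review}

\subsection{The Algorithm of Lotfi and Vidyasagar}\label{ssec:LV}

The algorithm of \cite{LV18} is as follows.

\medskip
\noindent\textbf{Noniterative Recovery Algorithm.}
For each $j \in [n]$:
\begin{enumerate}
\item If at most $q/2$ components of $\yb_j$ are nonzero, set $\xh_j = 0$.
\item Otherwise, let $\xh_j$ be a value that occurs at least $q/2$ times
in $\yb_j$.
\end{enumerate}

The analysis in \cite{LV18} expands $\yb_j$ in restricted columns of $A$ and
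proves two statements, which make up Theorem 5 there.
For $k$-sparse $x$ and $\eta = 0$, the vector $\yb_j$ has at most $k(r-1)$
nonzero components if $j \notin \supp(x)$, and it has at least
$q - (k-1)(r-1)$ components equal to $x_j$ if $j \in \supp(x)$.
The two cases are treated again for burst noise, which weakens each bound
by $M$, and a third time for nearly sparse vectors.

\subsection{Group Testing and Majority Logic}

Kautz and Singleton \cite{KS64} observed that, under the main assumption,
$k$ columns cover at most $k(r-1)$ of the ones of any other column;
see also \cite[Lemma 1]{BIS12}.
This is the usual route to \textit{disjunct} matrices, which are applied to
noniterative compressive sensing in \cite{STM19}.
Decoding a symbol by a vote among the checks that contain it is the
majority-logic method of Massey \cite{Massey63} and Rudolph
\cite{Rudolph67}.

\subsection{Mean and Median Estimates}\label{ssec:median}

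A one-line coherence estimate of Nelson, Nguyen and Woodruff
\cite[Lemma 2]{NNW14} shows that, without noise, the \textit{mean} of
$\yb_j$ is within $\frac{r-1}{q} \sum_{t \neq j} |x_t|$ of $x_j$.
This does not give exact recovery, but it is the model for our proof.

The \textit{median} is a standard estimator in data stream algorithms
\cite{CCF04,CM05}.
Bailey, Iwen and Spencer \cite{BIS12} use it with the present class of
matrices, as part of a sublinear-time algorithm for $q > 4k(r-1)$.
Their argument removes one set of rows spoiled by the dominant part, and a
second set, bounded by Markov's inequality, spoiled by the remainder.
Finally, treating $\ell_0$, $\ell_1$ and other subadditive measures of
sparsity together is an established idea; see Gribonval and Nielsen
\cite{GN07}.

\section{The New Proof}

\subsection{Recovery of Sparse Signals, With or Without Noise}
\label{ssec:main}

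\begin{theorem}\label{thm:main}
Suppose $x$ is $k$-sparse and $y = Ax + \eta$, where $\eta$ is burst noise
of order $M$.
Then:
\begin{enumerate}
\item For every $j$, at most $(r-1)\,|\supp(x) \setminus \{j\}| + M$
components of $\yb_j$ differ from $x_j$.
\item If $q > 2[k(r-1)+M]$, the Noniterative Recovery Algorithm returns
$\xh = x$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\phi(0) = 0$ and $\phi(u) = 1$ for $u \neq 0$, so that
$\phi(u+v) \leq \phi(u) + \phi(v)$.
For $i \in \N(j)$ we have $y_i - x_j = \sum_{t \neq j} a_{it} x_t + \eta_i$,
with each $a_{it} \in \{0,1\}$.
Applying $\phi$ and summing over $i \in \N(j)$ gives
\begin{equation}\label{eq:key}
\sum_{i \in \N(j)} \phi(y_i - x_j) \;\leq\;
\sum_{t \neq j} \langle a_j , a_t \rangle \, \phi(x_t)
+ \sum_{i \in \N(j)} \phi(\eta_i) .
\end{equation}
Since $\langle a_j , a_t \rangle \leq r-1$, this proves Statement 1.
If $q > 2[k(r-1)+M]$, it follows that $x_j$ occurs in $\yb_j$ more than
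$q/2$ times, and all other values together fewer than $q/2$ times.
So Step 1 applies exactly when $x_j = 0$, and otherwise Step 2 selects $x_j$.
\end{proof}

\textbf{Remark:}
The number $|\supp(x) \setminus \{j\}|$ is at most $k$, and is at most $k-1$
when $j \in \supp(x)$.
Hence Statement 1 contains both bounds quoted in Section \ref{ssec:LV}.
Theorem \ref{thm:main} thus gives Theorems 5 and 6 of \cite{LV18} when
$M = 0$, and Theorem 7 for general $M$.

\subsection{Recovery of Nearly Sparse Signals}

The derivation of \eqref{eq:key} is valid for every $x \in \R^n$ and every
subadditive $\phi : \R \to [0,\infty)$ with $\phi(0) = 0$.
We now take $\phi$ to be the absolute value, truncated at the very error
that is to be estimated.

Let $\mu_j$ be any \textbf{median} of $\yb_j$, that is, a number such that
at least $q/2$ components are $\geq \mu_j$ and at least $q/2$ are
$\leq \mu_j$.
An interval containing more than $q/2$ components contains every median.
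In particular, $\mu = \xh$ under the hypotheses of Statement 2 of Theorem
\ref{thm:main}.

\begin{theorem}\label{thm:near}
Suppose $x \in \R^n$ and $y = Ax + \eta$, where $\eta$ is burst noise of
order $M$ and $q > 2[k(r-1)+M]$.
Then:
\begin{enumerate}
\item $\displaystyle \|\mu - x\|_\infty \leq
\frac{(r-1) \, \sigma_k(x)}{\lceil q/2 \rceil - k(r-1) - M}$.
\item $\|\mu - x_d\|_\infty \leq \sigma_k(x)$.
\item Suppose $\sigma_k(x) \leq \delta$ and every nonzero component of $x_d$
exceeds $2\delta$ in magnitude.
Let $z_j = \mu_j$ if $|\mu_j| > \delta$, and $z_j = 0$ otherwise.
Then $\supp(z) = \supp(x_d)$ and $\|z - x_d\|_\infty \leq \delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Proof of (1):}
Fix $j$, put $\tau = |\mu_j - x_j|$, and use the subadditive function
$\phi(u) = \min\{|u|,\tau\}$ in \eqref{eq:key}.
By the definition of a median, at least $\lceil q/2 \rceil$ components of
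$\yb_j$ are at distance $\tau$ or more from $x_j$.
Also $\sum_t \phi(x_t) \leq k\tau + \sigma_k(x)$.
Therefore
\[
\lceil q/2 \rceil \, \tau \leq (r-1) [ k\tau + \sigma_k(x) ] + M\tau ,
\]
which rearranges to the stated bound.

\textbf{Proof of (2):}
As $A$ is binary, each component of $y$ is within $\sigma_k(x)$ of the
corresponding component of $Ax_d + \eta$.
By Statement 1 of Theorem \ref{thm:main} applied to $x_d$, more than $q/2$
components of $\yb_j$ are thus within $\sigma_k(x)$ of $(x_d)_j$.
Hence so is $\mu_j$.

\textbf{Proof of (3):}
By Statement 2, $|\mu_j| > \delta$ exactly when $j \in \supp(x_d)$.
So $z$ agrees with $\mu$ on $\supp(x_d)$ and with $x_d$ elsewhere.
\end{proof}

\textbf{Remark:}
For $k \geq 1$, $M = 0$ and $q > 4k(r-1)$, which is the range considered in
\cite{BIS12}, Statement 1 gives an error of at most $\sigma_k(x)/k$.
Statements 2 and 3 are corrected forms of Theorems 8 and 9 of \cite{LV18}.
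They use the median as the decoder, and Statement 3 has an extra hypothesis.
Section \ref{ssec:counter} shows why a correction is needed.

\section{Examples}

\subsection{Sharpness of the Bounds}

Let $r \geq 2$, $l \geq 1$ and $q = 2[(k+l)(r-1)+M] - 1$.
Take a column $a_1$ with $q$ ones.
Add $k+l$ columns with $q$ ones each and pairwise disjoint supports, each
meeting $\N(1)$ in exactly $r-1$ rows.
Put $x_1 = 0$ and $x_t = 1$ for $t \neq 1$.
Let $\eta$ equal $1$ on $M$ rows of $\N(1)$ that meet no other column, and
$0$ elsewhere.

Then $\yb_1$ consists of $(q+1)/2$ ones and $(q-1)/2$ zeros.
So Statement 1 of Theorem \ref{thm:main}, applied with sparsity $k+l$, holds
with equality at $j = 1$.
Moreover $\mu_1 - x_1 = 1$, $\sigma_k(x) = l$ and
$\lceil q/2 \rceil - k(r-1) - M = l(r-1)$.
So Statement 1 of Theorem \ref{thm:near} also holds with equality.

\subsection{The Original Statements on Nearly Sparse Signals}
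\label{ssec:counter}

Theorems 8 and 9 of \cite{LV18} concern a modified algorithm, which sets
$\xh_j = 0$ unless more than $q/2$ components of $\yb_j$ exceed $\delta$ in
magnitude.
Under the same condition on $q$ as above, they assert that
$\sigma_k(x) \leq \delta$ implies $\supp(\xh) = \supp(x_d)$ and
$\|\xh - x_d\|_\infty \leq \delta$.

Both conclusions can fail.
Let $A$ be the $9 \times 12$ point-line incidence matrix of the affine plane
of order $3$, so that $q = 3$ and $r = 2$.
Take $k = 1$, $\eta = 0$ and $\delta = 2$.
Number the lines so that lines $2$ and $3$ meet line $1$ in different
points, and let $x = (3,-1,-1,0,\ldots,0)$.
Then $\sigma_1(x) = \delta$, and $\yb_1$ has components $2,2,3$.
Only one of these exceeds $\delta$, so $\xh_1 = 0$, whereas
$(x_d)_1 = 3 > \delta$.

Furthermore, if $m < n$, $k \geq 1$ and $\delta > 0$, then \textit{no}
decoder can find $\supp(x_d)$ under the sole hypothesis
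$\sigma_k(x) \leq \delta$.
Choose $h \neq 0$ with $Ah = 0$ and $\|h\|_1 \leq \delta$.
The vectors $0$ and $h$ satisfy the hypothesis and have the same
measurements, but their dominant parts have different supports.

\section{Discussion and Conclusions}

We have derived the exact recovery theorem of \cite{LV18}, for the original
algorithm and with the original constants, from the single inequality
\eqref{eq:key}.
Compared with \cite{LV18}, the proof dispenses with the separate counts on
and off the support, and with the second argument for noise.
Compared with the median analysis of \cite{BIS12}, it needs no exceptional
sets of rows and no combination of a covering lemma with a tail lemma, and
it works in the whole range $q > 2k(r-1)$.

The theorem was elementary to begin with, and the underlying count of
overlaps is not new.
For a binary vector $x$, $\eta = 0$ and $j \notin \supp(x)$, Statement 1 of
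Theorem \ref{thm:main} is precisely the covering bound of \cite{KS64}, so
every proof must establish at least that much.
For exactly sparse vectors the possible saving is therefore modest.
What the present proof shows is that the one line needed for the covering
bound already gives both halves of the theorem and its tolerance of burst
noise, and, after a change of $\phi$, a sharp bound for arbitrary vectors.

\end{document}
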